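# Continuum armed bandits of few linear parameters: the exact regret exponent on arbitrary strategy sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyagi, Stich and Gärtner studied bandits with mean reward $g(A\mathbf p)$, where the link $g$ and the $k\times d$ matrix $A$ are unknown. On a Euclidean ball they obtained regret $\tilde O(n^{(k+1)/(k+2)})$. We determine how far this extends to other compact strategy sets. For $d-k\ge 3k2^k$ and Lipschitz links, the worst-case minimax regret is $n^{(D+1)/(D+2)+o(1)}$, where
$$D=d-\frac{d-k}{2^k}.$$
The lower bound holds for all $k<d$. Even under their smoothness and conditioning assumptions, one fixed subset of the ball forces regret $n^{(D+2)/(D+4)-o(1)}$. The proof finds the sharp exponent of the minimal distance problem for points and flats of codimension $k$, in the same range of $d$.

## 1. Introduction

A continuum armed bandit problem is played for $n$ rounds on a compact set $\mathcal X\subset\mathbb R^d$. In each round the player picks a strategy and observes its mean reward plus noise. The regret is the expected shortfall against the best fixed strategy. For Lipschitz mean rewards on a cube, the optimal regret is of order $n^{(d+1)/(d+2)}$ [5, 6], which is nearly linear when $d$ is large.

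**Low dimensional models for high dimensional reward functions.** If the reward depends on $k$ unknown coordinates, $d$ can be replaced by $k$ in this exponent [2]. Tyagi, Stich and Gärtner [1] obtained the same exponent for $k$ unknown linear parameters, and Djolonga, Krause and Cevher [3] treated a kernel version. Following [4], the analysis in [1] assumes that the gradients of the reward are well conditioned. It also assumes that $\mathcal X$ is a ball, which lets the player take finite differences and then play inside an estimated subspace. We ask what $k$ linear parameters are worth when $\mathcal X$ is arbitrary.

**Other related work.** Later bounds with a dimension-free exponent use further structure, such as a known link [7], monotonicity [8] or random contexts [9, 10].

The work closest to ours is geometric. The *minimal distance problem* asks for many points in a bounded region, each with a flat through it, such that every flat is at distance at least $h$ from all the other points.

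- For lines in the plane the maximum is $h^{-3/2+o(1)}$. The upper bound is due to Cohen, Pohoata and Zakharov [11], and the construction to Pohoata [12].
- For lines in $\mathbb R^3$, Maldague, Wang and Zakharov [13] proved an upper bound $h^{-3+c}$ with a small $c>0$.
- Hunter, Pohoata, Verstraëte and Zhang [14] constructed large families of lines in high dimensions.

We know of no sharp exponent in the literature for lines or higher-dimensional flats of codimension at least two.

**Our contributions.** We show that the exponent in codimension $k$ is exactly $D$ when $d-k\ge3k2^k$, and that it determines the worst-case regret. For example, two linear parameters are as hard as $(3d+2)/4$ unstructured variables when $d\ge26$. The main work is the upper bound, where a direct Fourier argument loses a power of the frequency as soon as $k\ge2$.

**Organization of the paper.** Section 2 defines the model, and Section 3 states the results. Section 4 contains the analysis, with five lemmas proved in the appendix. Section 5 lists what remains open.

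## 2. Problem Setup

Fix $1\le k<d$. The player knows the horizon $n$ and a compact subset $\mathcal X$ of the unit ball of $\mathbb R^d$. Playing $\mathbf p$ returns $\bar r(\mathbf p)=g(A\mathbf p)$ plus independent $\mathcal N(0,1)$ noise. The unknown matrix satisfies $AA^T=I_k$, and $g$ is defined on the ball of radius 2 in $\mathbb R^k$. We consider two classes.

- In $\mathcal F_1$, the link is 1-Lipschitz and $|g|\le1$.
- In $\mathcal F_2$, the assumptions of [1] hold. That is, $g$ is $C^2$ with all partial derivatives of order at most two bounded by 1, and the $k$-th singular value of $H^r=\mathbb E[\nabla\bar r\,\nabla\bar r^T]$ is at least $\alpha$. The expectation is over the unit sphere, and we take $\alpha=c_k/d$ for a small $c_k>0$. We also require $\nabla g(A\mathbf p^*)=0$ at some maximizer $\mathbf p^*$ of $\bar r$ on $\mathcal X$.

The last requirement only shrinks the class, so lower bounds for $\mathcal F_2$ apply to the full class of [1].

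**Regret after $n$ rounds.** For $\beta\in\{1,2\}$, let
$$\mathrm{Reg}_\beta(n,\mathcal X)=\inf_{\text{algorithms}}\ \sup_{\bar r\in\mathcal F_\beta}\ \mathbb E\sum_{i=1}^n\big(\bar r(\mathbf p^*)-\bar r(\mathbf p_i)\big).$$

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $s_1\ge\dots\ge s_k$ for singular values. Determinants are taken in absolute value, and $B$ is the unit ball of $\mathbb R^k$. The constants $C,c$ and those hidden in $\lesssim$ depend only on $d$, $k$ and parameters declared fixed.

## 3. Main idea and Results

Consider pairs $(\mathbf p_i,A_i)$ with $|\mathbf p_i|\le1$ and $A_iA_i^T=I_k$. Call such a family *$h$-isolated* if
$$|A_i(\mathbf p_j-\mathbf p_i)|\ge h\qquad\text{for all }j\ne i.$$
Let $P(h)$ be the largest size of an $h$-isolated family. A bump of width $h$ in the link can reward $\mathbf p_i$ and no other point, so the family behaves like unrelated arms. Conversely, about $P(h)$ arms always suffice to discretize the problem. We estimate $P(h)$ in two parts.

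1. **Construction.** We write the position along a flat with $k$ digits over a number field. Each linear parameter verifies one digit, and each digit is twice as long as the previous one. This produces the factor $1-2^{-k}$.
2. **Upper bound.** If the claimed bound failed, extremal families would converge to a measure with very few incidences. Extremality also forces that measure to be well spread. A positivity inequality shows that well spread measures have many incidences.

**Main results.** Recall that $D=d-(d-k)2^{-k}$.

**Theorem 1.** *Let $\beta\in\{1,2\}$.*

*(a) For all $1\le k<d$ there is a compact set $\mathcal X$, independent of $n$, with*
$$\mathrm{Reg}_\beta(n,\mathcal X)\ge n^{\frac{D+\beta}{D+2\beta}-o(1)}.$$

*(b) If $d-k\ge3k2^k$, then uniformly over compact sets $\mathcal X$,*
$$\mathrm{Reg}_\beta(n,\mathcal X)\le n^{\frac{D+\beta}{D+2\beta}+o(1)}.$$

If $d\ge2k+2$, then $D>2k$, and the exponent in (a) exceeds $(k+1)/(k+2)$ even for $\beta=2$. So no algorithm extends the bound of [1] to all strategy sets.

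**Theorem 2.** *For all $1\le k<d$ we have $P(h)\ge h^{-D+o(1)}$ as $h\to0$. If $d-k\ge3k2^k$, then $P(h)=h^{-D+o(1)}$.*

## 4. Analysis

### 4.1. Flags and boxes

Put $m=d-k$. A *flag* $z=(x,y,M)\in\mathbb R^m\times\mathbb R^k\times\mathbb R^{k\times m}$ represents the point $(x,y)$ and the flat of slope $M$ through it. For flags $z,z'$, write $\Delta x=x'-x$, and similarly for other coordinates. Put $b=y-Mx$ and
$$t=t(z,z')=\Delta y-M\Delta x=y'-b-Mx'=\Delta b+\Delta M\,x'.\tag{4.1}$$
With $t'=t(z',z)$ we have $t+t'=\Delta M\,\Delta x$.

We extend the planar phase space of [11]. Flags form a group under
$$(x,y,M)(x',y',M')=(x+x',\,y+y'+Mx',\,M+M').$$
Lebesgue measure is invariant on both sides, and $z^{-1}z'=(\Delta x,t,\Delta M)$.

Let $\Omega=\{|x|\le1,\ |y|\le1,\ \|M\|\le1\}$. For $u>0$ and an invertible $k\times k$ matrix $S$, the map $(x,y,M)\mapsto(ux,uSy,SM)$ is an automorphism. The *box* $U(u,S)$ is the image of $\Omega$, and *rescaling by $(u,S)$* means applying the inverse map. A constant dilate of a box is covered by $O(1)$ left translates of that box.

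For a $k\times k$ matrix $T$, a set of flags is *$T$-separated* if $|Tt(z,z')|\ge1$ whenever $z\ne z'$. Left translation preserves this property, and rescaling replaces $T$ by $uTS$. Let $N(T)$ be the largest size of a $T$-separated subset of $\Omega$. It depends only on the singular values of $T$, and it is $O((1+\|T\|)^d)$. Moreover,
$$N(cI/h)\le P(h)\lesssim N(I/h).\tag{4.2}$$

For the first inequality, shrink the points into the unit ball and orthonormalize the rows of $[-M\mid I]$. For the second, group the $A_i$ by the position of a largest $k\times k$ minor. After permuting coordinates, $A_i=B_i[-M_i\mid I]$ with $\|B_i\|\le1$. By Cramer's rule the entries of $M_i$ are bounded by 1. So each group gives an $(I/h)$-separated subset of $C\Omega$.

For a finite measure $\pi$ on flags, define
$$c_\pi(u,S)=(\pi\otimes\pi)\{z^{-1}z'\in U(u,S)\}.$$
For a finite set $Z$, the quantity $c_Z$ refers to counting measure.

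**Lemma 1.** *If $Y\supset uSB$ is a symmetric convex body, then*
$$(\pi\otimes\pi)\{|\Delta x|\le Cu,\ \|S^{-1}\Delta M\|\le C,\ t\in Y\}\lesssim\frac{\operatorname{vol}Y}{\operatorname{vol}(uSB)}\,c_\pi(u,S).$$
*If $\pi'$ is an average of left translates of $\pi$, then $c_{\pi'}\lesssim c_\pi$.*

### 4.2. Analysis of the construction

The use of the trace and norm of a totally real field is Pohoata's [12], and fixing the lengths of digit vectors goes back to Behrend [15]. We also recall mixed-radix digits of this kind from informally circulated work on finite field Nikodym sets, and we claim no novelty for that device.

**Proposition 1.** *For all $m,k\ge1$, we have $N(I/h)\ge h^{-D+o(1)}$.*

*Proof.* Fix a totally real number field of degree $\ell$, with ring of integers $\mathcal O$. On $\mathcal O^m$ the form $\langle a,a'\rangle=\operatorname{Tr}(a\cdot a')$ is integral and positive definite. Write $|a|_*$ for its norm, so $|a|_*\ge1$ for $a\ne0$.

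For a large integer $Q$, put
$$H=Q^{2^k},\qquad Q_j=Q^{2^{j-1}},\qquad L_j=H/Q_j^2\qquad(1\le j\le k).$$
Then $L_{j+1}Q_{j+1}=L_j$. Choose digits $a_j\in\mathcal O^m$ with $|a_j|_*\le Q_j/(4k)$, and choose $y\in\mathcal O^k$ with all conjugates bounded by $H$. Since $\prod_jQ_j=H^{1-2^{-k}}$, there are $\gtrsim H^{\ell D}$ choices.

Set $x=\sum_jL_ja_j$, and let $M$ have rows $a_1,\dots,a_k$. The tails $w_j=\sum_{i>j}L_ia_i$ satisfy $|w_j|_*\le L_j/4$. The $3k$ integers
$$\operatorname{Tr}y_j,\qquad|a_j|_*^2,\qquad\langle a_j,w_j\rangle$$
are all $O(H)$. Keep $\gtrsim H^{\ell D-3k}$ choices on which they are constant.

Take two distinct retained choices. If their digits agree, then $t=y'-y\ne0$. Otherwise let $j$ be the first index with $a_j\ne a_j'$. Then $\Delta x=L_j(a_j'-a_j)+w_j'-w_j$, and the three constraints give
$$\operatorname{Tr}t_j=\tfrac12L_j|a_j'-a_j|_*^2+\langle a_j'-a_j,w_j'\rangle>0.$$

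In both cases some $t_j$ is a nonzero algebraic integer whose conjugates are $O(H+L_jQ_j^2)=O(H)$. Its norm is a nonzero integer, so $|t_j|\gtrsim H^{1-\ell}$ in a fixed real embedding.

Rescaling the embedded flags by $(CH,CH\cdot I)$ puts them in $\Omega$, with $|t|\gtrsim H^{-\ell-1}$. Choosing $Q$ according to $h$ gives $N(I/h)\gtrsim h^{-(\ell D-3k)/(\ell+1)}$. Real cyclotomic fields provide arbitrarily large $\ell$. ∎

### 4.3. Analysis of separated sets

Assume $m\ge3k2^k$ and fix $0<\eta<1$. Put
$$\mu=m+2\eta,\qquad q_l=\mu2^{-l},\qquad q=q_k\ge3k,$$
and define
$$\Psi(T)=\prod_{l=1}^k\max(1,s_l(T))^{1+q_l},\qquad \Phi(u,S)=u^{k+\mu-q}(\det S)^{k+q+2}\|S^{-1}\|^2.$$

Our goal is $N(T)\lesssim\Psi(T)$. Let $K=K(L)$ be the supremum of $N(T)/\Psi(T)$ over $\|T\|\le L$. If $Z$ is $T$-separated, $\|T\|\le L$ and $u,\|S\|\le1$, then rescaling shows that
$$\text{each left translate of }U(u,S)\text{ contains at most }K\Psi(uTS)\text{ flags of }Z.\tag{4.3}$$

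**Averaging over directions.** For a unit vector $\theta\in\mathbb R^k$ and $R\ge1$, let $S_{\theta,R}=I-(1-1/R)\theta\theta^T$. The box $U(1,S_{\theta,R})$ describes flats lying in a slab of width $1/R$.

A flat lies in about $R^{k-1}$ different slabs, and this multiplicity is the main obstacle when $k\ge2$. The next lemma bounds the total over all directions by the capacity of a single slab. Its proof sorts pairs of directions by their angle, in the spirit of Bourgain and Guth [16].

**Lemma 2.** *Let $T=\operatorname{diag}(s_1,\dots,s_k)$ with $L\ge s_1\ge\dots\ge s_k\ge1$, and let $Z$ be finite and $T$-separated. Let $\Theta$ be a measurable set of unit vectors satisfying $R|\theta_l|\le Cs_l$ for all $l$. Then*
$$\int_\Theta c_Z(1,S_{\theta,R})\,d\theta\lesssim|Z|K\Psi(T)\,R^{-k-q_1}\prod_{l=2}^k\min(R,s_l)^{q_l}.$$

From now on, $O$ is a Haar random orthogonal $k\times k$ matrix.

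**Lemma 3.** *For $Z,T$ as above, if $u,\|S\|\le1$ and $u\,s_k(S)\,s_k(T)\ge1$, then*
$$\mathbb E_O\,c_Z(u,OS)\lesssim|Z|K\Psi(T)\,\Phi(u,S).$$

**A Fourier estimate.** We need a version of the high-low inequality [11, 17] that controls $t$ and $t'$ together. Its proof follows the double large sieve [18]. Let $\mathcal A_1=B$, and let $\mathcal A_R=\{R/2<|\lambda|\le R\}$ for $R=2,4,\dots$.

**Lemma 4.** *Let $\pi$ be a finite measure on $C\Omega$, and put*
$$F(\lambda,\lambda')=\iint e^{i\lambda\cdot t+i\lambda'\cdot t'}\,d\pi\,d\pi.$$
*Let $\Lambda\subset\mathcal A_R\cap\prod_l[-r_l,r_l]$, and let $\Theta$ be its set of directions (the whole sphere if $R=1$). Let $\Lambda',R',r_l',\Theta'$ be a second such collection. Then $\int_\Lambda\int_{\Lambda'}|F|\lesssim\sqrt{JJ'}$, where*
$$J=R^m\Big(\prod_lr_l\Big)R'^k\int_{\Theta'}\iint\frac{\mathbf 1\{|\Delta x|\le\frac1R,\ |\Delta y_l|\le\frac1{r_l}\ \forall l,\ |\theta^T\Delta M|\le\frac C{R'}\}}{(1+R'|\theta\cdot t|)^2}\,d\pi\,d\pi\,d\theta,$$
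*and $J'$ is obtained by exchanging the two collections.*

Fix an even Schwartz function $\psi\ge0$ on $\mathbb R^k$ such that $\psi\ge1$ on $B$ and $\hat\psi$ is supported in $B$.

**A positivity inequality.** Suppose that $\pi$ is a probability measure with a smooth density supported in $2\Omega$. Let $\omega(x,t,M)$ be the density of $z^{-1}z'$, and put
$$d\nu=\omega(x,0,M)\,dx\,dM.$$
The total mass $|\nu|$ is the density of $t$ at zero.

Fix a power of two $C_0\ge4k$. Let $u\le C_0$ and $\rho\le v_k\le\dots\le v_1\le C_0$ range over integer powers of two, and set
$$E_{u,\rho,v}=\{(x,M):|x|\le u,\ |Mx|\le u\rho,\ s_l(M)\le v_l\ \forall l\}.$$

**Lemma 5.** *For an integer $3\le m_0\le m$ and a fixed $1<\sigma\le2$,*
$$\sum_{u,\rho,v}u^{m_0-m-\sigma}\rho^{\sigma-k}(v_1\cdots v_k)^{1-m_0}\,\nu(E_{u,\rho,v})\gtrsim1.$$

The proof uses the positive semidefiniteness of the kernel $(|p|^\sigma+|p'|^\sigma)/|p-p'|^\sigma$. This comes from Lieb's work on atomic ionization [19], as extended by Chen and Siedentop [20].

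**Well spread measures have many incidences.** In what follows, probabilities refer to two independent flags drawn from $\pi$.

**Proposition 2.** *Let $\pi$ be a probability measure on $\Omega$ such that*
$$\mathbb E_O\,c_\pi(u,OS)\lesssim\Phi(u,S)\qquad\text{whenever }u,\|S\|\le1.\tag{4.4}$$
*Then $\mathbb P(|t|\le w)\gtrsim w^k$ for all sufficiently small $w$.*

*Proof.* By Lemma 1, (4.4) extends to $u,\|S\|\le C$. It also survives averaging $\pi$ over left translates against a smooth bump near the identity. So it suffices to prove the conclusion, with uniform constants, for smooth $\pi$ supported in $2\Omega$.

*Step 1: mutual incidences in a box.* Fix $u$, $S=\operatorname{diag}(v)$ and $\rho\le v_k$. Let $\pi^O$ be $\pi$ rescaled by $(u,OS)$. For a flag $\zeta$, let $\pi^O_\zeta$ be the restriction of $\zeta^{-1}\pi^O$ to the product set $\Omega\Omega$. Every pair of flags is retained for a set of $\zeta$ of volume $O(1)$. A pair with $z^{-1}z'\in\Omega$ is retained for volume at least $\operatorname{vol}\Omega$.

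Let $\tau$ be the image under $t$ of the measure
$$\mathbb E_O\int\psi(St'/\rho)\,(\pi^O_\zeta\otimes\pi^O_\zeta)\,d\zeta.$$
The Fourier transform of $\psi(S\,\cdot/\rho)$ is $O(\rho^k/\det S)$ and is supported where $|S^{-1}\lambda'|\le1/\rho$. Apply Lemma 4 with
$$\Lambda=\mathcal A_R,\qquad\Lambda'=\mathcal A_{R'}\cap\{|S^{-1}\lambda'|\le1/\rho\},\qquad r_l=R,\qquad r_l'=R'.$$

Pairs counted in $J$ have $|t|\le C/R$. The window $\{|t|\le C/R,\ |\theta\cdot t|\le2^j/R'\}$ has $O(2^j\min(R,R'))$ times the volume of $R^{-1}S_{\theta,R'}B$. Sum over $j\ge0$ with weights $4^{-j}$, and use Lemma 1 and (4.4). This gives
$$\mathbb E_O\int J\,d\zeta\lesssim R^{m+k}R'^k\min(R,R')\sup_{\theta\in\Theta'}\Phi(u/R,SS_{\theta,R'}).$$
The symmetric estimate holds for $J'$.

For $\theta\in\Theta'$ we have
$$\|(SS_{\theta,R'})^{-1}\|\le1/v_k+R'|S^{-1}\theta|\lesssim1/\rho.$$
For every $\theta$ we have $\|(SS_{\theta,R})^{-1}\|\le R/v_k$. Therefore
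$$\mathbb E_O\int J\,d\zeta\lesssim\Phi(u,S)\,R^{q-2\eta}R'^{1-q}\Big(\frac{v_k}{\rho R'}\Big)^2,\qquad \mathbb E_O\int J'd\zeta\lesssim\Phi(u,S)\,R^{-q}R'^{1+q-2\eta}.$$
The geometric mean of these bounds is $\Phi(u,S)(RR')^{-\eta}v_k/\rho$. Cauchy–Schwarz and summation over $R'$ now give
$$\int_{\mathcal A_R}|\hat\tau|\lesssim R^{-\eta}\,\Phi(u,S)\,\frac{\rho^{k-1}v_k}{\det S}.\tag{4.5}$$

*Step 2: bounding $\nu(E_{u,\rho,v})$.* Summing (4.5) over $R$ bounds the density of $\tau$. Undoing the rescaling divides densities in $t$ by $u^k\det S$. At $t=0$ we have $t'=\Delta M\Delta x$, so
$$\mathbb E_O\,\nu\{|x|\le u,\ \|S^{-1}O^TM\|\le1,\ |Mx|\le u\rho\}\lesssim u^{\mu-q}(\det S)^{k+q}\rho^{k-1}/v_k.\tag{4.6}$$

If $s_l(M)\le v_l$ for all $l$, then
$$\mathbb P_O(\|S^{-1}O^TM\|\le C)\gtrsim(\det S)^{k-1}.$$
To see this, reveal the columns of $O$ in the order $k,\dots,1$. Require column $l$ to be within $O(v_l)$ of the $l$-th left singular vector of $M$. Given the previous requirements, this has probability $\gtrsim v_l^{k-1}$.

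Applying (4.6) with $CS$ in place of $S$ therefore yields
$$\nu(E_{u,\rho,v})\lesssim u^{\mu-q}(\det S)^{q+1}\rho^{k-1}/v_k.\tag{4.7}$$

*Step 3: conclusion.* Use Lemma 5 with $m_0=\lfloor q-\eta\rfloor+2$ and $\sigma=m_0-q+\eta$. These are admissible because $2<q-\eta\le m/2$. By (4.7) and $\det S\lesssim v_k$, the term indexed by $(u,\rho,v)$ is
$$\lesssim u^\eta(\det S)^{2-\sigma+\eta}\rho^{\sigma-1}/v_k\lesssim u^\eta(v_1\cdots v_k)^\eta(\rho/v_k)^{\sigma-1}.$$
This bound is summable. So a fixed finite set of indices contributes at least half of the lower bound in Lemma 5, and hence $|\nu|\gtrsim1$.

Finally take $u=\rho=C_0$ and $S=C_0I$ in Step 1. Every pair then has weight comparable to 1, so the density of $\tau$ at zero is $\gtrsim|\nu|\gtrsim1$. By (4.5), that density is uniformly Hölder continuous with exponent $\eta/2$. It is thus bounded below on a fixed neighbourhood of zero, which proves the claim. ∎

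**Extremal sets have too few incidences.**

**Proposition 3.** *If $m\ge3k2^k$, then $N(T)\lesssim\Psi(T)$ for every $T$.*

*Proof.* We use induction on $k$, with $m$ and $\eta$ fixed. We may take $T=\operatorname{diag}(s_1,\dots,s_k)$.

*Step 1: a limit measure.* Partition a $T$-separated subset of $\Omega$ according to $b_k$ and the last row of $M$. By (4.1), $O(\max(1,s_k)^{m+1})$ cells suffice to ensure $|s_kt_k|\le1/2$ within each cell.

If $k=1$, each cell has at most one flag. Otherwise, deleting $y_k$ and the last row of $M$ makes each cell $2\operatorname{diag}(s_1,\dots,s_{k-1})$-separated. By induction,
$$N(T)\lesssim\max(1,s_k)^{m+1}\Psi(T).\tag{4.8}$$

Suppose that $K(L)\to\infty$. For each $L$, choose $T$ with $\|T\|\le L$ and a $T$-separated set $Z\subset\Omega$ with $|Z|\ge K\Psi(T)/2$. Then $s_k\to\infty$ by (4.8).

Let $\pi_L$ be uniform on $Z$, and let $\pi$ be a subsequential weak limit. Lemmas 3 and 1 show that $\pi$ satisfies (4.4). We will show that $\mathbb P(|t|<w)\lesssim w^{k+\eta}$ under $\pi$, contradicting Proposition 2.

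*Step 2: Fourier decay.* Let $\tau_L$ be the image under $t$ of $\psi(t'/4)\,\pi_L\otimes\pi_L$. The weight is comparable to 1 on $\Omega\times\Omega$. Apply Lemma 4 with
$$\Lambda=\mathcal A_R\cap\{|\lambda_l|\le Cs_l\ \forall l\},\qquad r_l=\min(R,Cs_l),\qquad\Lambda'=B.$$
If $\Lambda$ is nonempty, then $r_1\asymp R$.

Fix $z$. We claim that $O(K\Psi(T/R))$ flags $z'\in Z$ satisfy $|\Delta x|\le1/R$ and $|\Delta y_l|\le1/r_l$ for all $l$. Split these flags into $O(1)$ classes, so that within a class $y_l'$ varies by at most $1/(2ks_l)$ for each $l$ with $s_l<R$. Setting those coordinates to zero leaves each class $2T$-separated. The modified class lies in $O(1)$ translates of $U(1/(2R),I)$, and each holds at most $N(T/R)$ of its flags. This proves the claim.

Since $\Psi(T/R)\asymp\Psi(T)\prod_lr_l^{-1-q_l}$, the claim gives
$$J\lesssim R^m\prod_{l=1}^kr_l^{-q_l}.$$
Lemmas 1 and 2 give
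$$J'\lesssim R^k\int_\Theta c_{\pi_L}(1,S_{\theta,R})\,d\theta\lesssim R^{-q_1}\prod_{l=2}^kr_l^{q_l}.$$
Thus $JJ'\lesssim R^{m-2q_1}=R^{-2\eta}$, and
$$\int_\Lambda|\hat\tau_L|\lesssim R^{-\eta}.\tag{4.9}$$

*Step 3: using separation.* For a large constant $a$, the function $(1-|t|^2)\psi(at)$ has positive integral. Let $\psi_-$ be its positive multiple with $\int\psi_-=\int\psi$. Then $\hat\psi_-$ has compact support, and $\psi_-\le0$ for $|t|\ge1$. Only diagonal pairs can contribute positively, so
$$\det T\int\psi_-(Tt)\,d\tau_L\lesssim\frac{\det T}{|Z|}\le\frac2K.$$

For $w\ge1/s_k$, the difference $\hat\psi(w\lambda)-\hat\psi_-(T^{-1}\lambda)$ is $O(\min(1,w|\lambda|))$. It is supported where $|\lambda_l|\le Cs_l$ for all $l$. By (4.9),
$$w^{-k}\int\psi(t/w)\,d\tau_L\lesssim\frac1K+\sum_R\min(1,wR)R^{-\eta}\lesssim\frac1K+w^\eta.$$
Letting $L\to\infty$ gives the required contradiction. ∎

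*Proof of Theorem 2.* We have $\Psi(I/h)\le h^{-D-2\eta}$ for $h\le1$, and $\eta$ is arbitrary. Combine Propositions 1 and 3 with (4.2). ∎

### 4.4. Bounding the total regret

*Proof of Theorem 1(a).* For each $j\ge1$, take a largest $2^jI$-separated set $Z_j\subset\Omega$. Put $\varepsilon=1/(10\sqrt d)$. To $z\in Z_j$ associate the strategy
$$\mathbf p_z=\varepsilon\Big(x,\ \frac{\mathbf e_1}j+\frac y{10j^2}\Big).$$
Let $\mathcal X$ be the closure of the set of all these points. It lies in the ball of radius $2\varepsilon$.

For $z\in Z_j$, consider the affine map
$$(X,Y)\mapsto\frac Y\varepsilon-\frac{\mathbf e_1}j-\frac{y+M(X/\varepsilon-x)}{10j^2}.$$
At $\mathbf p_{z'}$ with $z'\in Z_j$, it equals $t(z,z')/(10j^2)$. On a layer $i\ne j$, its norm is at least
$$\Big|\frac1i-\frac1j\Big|-\frac1{10i^2}-\frac3{10j^2}\ge\frac1{10j^2}.$$
Its linear part has rank $k$ and norm at most $2/\varepsilon$. Orthonormalizing the rows gives a matrix $A_z$ with
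$$|A_z(\mathbf p-\mathbf p_z)|\ge h_j:=\frac{\varepsilon2^{-j}}{20j^2}\qquad\text{for all }\mathbf p\in\mathcal X\setminus\{\mathbf p_z\}.$$

Let $\varphi$ be a smooth bump supported in $B$, with maximum $\varphi(0)=1$. Let $\chi$ be smooth, equal to 0 on $[0,2]$ and to 1 on $[3,\infty)$. Define
$$g_z(v)=c\,|v|^2\chi(|v|/\varepsilon)+c\,h_j^\beta\,\varphi\big((v-A_z\mathbf p_z)/h_j\big).$$

For a small $c$ depending only on $k$, this link meets the bounds on $g$ and its derivatives in $\mathcal F_\beta$. It is stationary at $A_z\mathbf p_z$. Its gradient is $2cv$ for $|v|\ge3\varepsilon$, so the $k$-th singular value of $H^r$ is at least $4c^2(1/d-9\varepsilon^2)\ge3c^2/d$. On $\mathcal X$, the mean reward is $\delta_j=ch_j^\beta$ at $\mathbf p_z$ and zero elsewhere.

We finish with the standard change of measure [21]. Let $n_z$ count the plays of $\mathbf p_z$, and let $\mathbb E_0$ refer to the zero reward. Pinsker's inequality gives
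$$\mathbb E_zn_z\le\mathbb E_0n_z+\tfrac12n\delta_j\sqrt{\mathbb E_0n_z}.$$
If $|Z_j|\ge\max(4,n\delta_j^2)$, the average of the right side over $z\in Z_j$ is at most $3n/4$. Some instance then has regret at least $n\delta_j/4$.

By Proposition 1, $|Z_j|\ge h_j^{-D+o(1)}$. So the condition can be met with $h_j=n^{-1/(D+2\beta)-o(1)}$, which gives the stated bound. ∎

The matching algorithm does not estimate $A$.

> **Algorithm 1.**
> 1. Set $h=n^{-1/(D+2\beta)}$. Take finite $h$-nets $\mathcal X_h$ of $\mathcal X$ and $\mathcal M_h$ of the row-orthonormal matrices.
> 2. By linear programming, find a distribution $\varrho$ on $\mathcal X_h$ maximizing
> $$\gamma=\min_{(\mathbf p_0,A_0)\in\mathcal X_h\times\mathcal M_h}\varrho\{\mathbf p:|A_0(\mathbf p-\mathbf p_0)|<h\}.$$
> 3. Draw $\lceil\gamma^{-1}\log n\rceil$ independent arms from $\varrho$, and run UCB on them.

*Proof of Theorem 1(b).* Say that $(\mathbf p_0,A_0)$ *covers* $\mathbf p$ if $|A_0(\mathbf p-\mathbf p_0)|<h$. Join two elements of $\mathcal X_h\times\mathcal M_h$ when either covers the point of the other. Independent sets in this graph are $h$-isolated.

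The Motzkin–Straus theorem [22] states that, in a graph with independence number $a$, two independent vertices from any distribution are equal or adjacent with probability at least $1/a$. By symmetry, the first of two such vertices covers the point of the second with probability at least $1/(2P(h))$. The minimax theorem gives $\gamma\ge1/(2P(h))$.

Apply this to a net element nearest to $(\mathbf p^*,A)$. With probability at least $1-1/n$, some sampled arm satisfies $|A(\mathbf p-\mathbf p^*)|\le4h$. Its gap is $O(h^\beta)$, by the Lipschitz bound when $\beta=1$ and by stationarity when $\beta=2$.

UCB on $a$ arms with bounded means has regret $O(\sqrt{na\log n}+a)$ [21, Theorem 7.2]. The total regret is therefore
$$O\big(nh^\beta+\sqrt{nP(h)}\log n+P(h)\log n\big).$$
Theorem 2 completes the proof. ∎

### 4.5. Remarks on the conditioning parameter $\alpha$

Our hard instances have $\alpha$ of order $1/d$, as do the examples in [1, Proposition 3]. If the whole ball were available, the algorithm of [1] could learn the row space of each instance in $\mathcal F_2$. However, $H^r$ averages gradients over the unit sphere, and our set $\mathcal X$ gives no access to those gradients. A conditioning assumption on a general strategy set must therefore refer to observations that the player can make.

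## 5. Concluding Remarks

For $d-k\ge3k2^k$, the worst-case effective dimension of bandits with $k$ linear parameters is $d-(d-k)2^{-k}$. The model saves $d-k$ dimensions in the setting of [1], and only a $2^{-k}$ fraction of that saving survives on arbitrary strategy sets.

**Improved regret bounds.** When $d-k<3k2^k$, we have the construction and the trivial bound $P(h)\lesssim h^{-d}$. Their exponents differ by less than $3k$, and we have not closed this gap. For $C^2$ links without a stationary optimum, our lower bound applies, but our upper bound is only the Lipschitz one.

**Future work.** Our constants depend on $d$, and Algorithm 1 is not efficient in $d$. The hard set is also far from convex. It would be useful to find conditions on $\mathcal X$ that restore the exponent of [1] with polynomial dependence on the dimension.

## References

1. H. Tyagi, S. Stich, B. Gärtner. Stochastic continuum armed bandit problem of few linear parameters in high dimensions. arXiv:1312.0232.
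2. H. Tyagi, B. Gärtner. Continuum armed bandit problem of few variables in high dimensions. arXiv:1304.5793.
3. J. Djolonga, A. Krause, V. Cevher. High-dimensional Gaussian process bandits. NIPS, 2013.
4. M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.* 12, 2012.
5. R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.
6. S. Bubeck, G. Stoltz, J. Y. Yu. Lipschitz bandits without the Lipschitz constant. ALT, 2011.
7. N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
8. Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.
9. W. Ma, T. T. Cai. Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.
10. D. Dey, S. Bhore, A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454.
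11. A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025.
12. C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422.
13. D. Maldague, H. Wang, D. Zakharov. Heilbronn's triangle problem in three dimensions. arXiv:2510.26644.
14. Z. Hunter, C. Pohoata, J. Verstraëte, S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879.
15. F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.
16. J. Bourgain, L. Guth. Bounds on oscillatory integral operators based on multilinear estimates. *GAFA* 21, 2011.
17. L. Guth, N. Solomon, H. Wang. Incidence estimates for well spaced tubes. *GAFA* 29, 2019.
18. E. Bombieri, H. Iwaniec. On the order of $\zeta(\frac12+it)$. *Ann. Scuola Norm. Sup. Pisa* 13, 1986.
19. E. Lieb. Bound on the maximum negative ionization of atoms and molecules. *Phys. Rev. A* 29, 1984.
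20. L. Chen, H. Siedentop. Positivity of $|p|^a|q|^b+|q|^b|p|^a$. *J. Funct. Anal.* 264, 2013.
21. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
22. T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
23. I. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS* 44, 1938.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Rescale so that $u=1$ and $S=I$. Take a fixed neighbourhood $V=V^{-1}$ of the identity with $VV\subset\Omega$, and put $f(\zeta)=\pi(\zeta V)$. Then
$$\|f\|_2^2=\iint\operatorname{vol}(zV\cap z'V)\,d\pi\,d\pi\lesssim c_\pi(1,I).$$
For a measurable set $E$, Cauchy–Schwarz and invariance of volume give
$$(\operatorname{vol}V)^2\,(\pi\otimes\pi)\{z^{-1}z'\in E\}\le\int_{VEV}\int f(\zeta)f(\zeta\xi)\,d\zeta\,d\xi\le\operatorname{vol}(VEV)\,\|f\|_2^2.$$
For the set in the lemma, $\operatorname{vol}(VEV)\lesssim\operatorname{vol}Y$. This proves the first assertion.

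Taking $E=\Omega$ shows that $c_\pi(1,I)\asymp\|f\|_2^2$. The right side is convex in $\pi$ and invariant under left translation, which proves the second. ∎

### A.2. Proof of Lemma 2

For $k=1$ this follows from (4.3), so let $k\ge2$. For $r=R,R/2,R/4,\dots$ with $r\ge1$, define
$$\kappa(r)=r^{-1-q_1}\prod_{l=2}^k\Big(\frac{\min(R,s_l)}{\min(R/r,s_l)}\Big)^{q_l},\qquad X(r)=\frac{r^{k-1}\int_\Theta c_Z(1,S_{\theta,r})\,d\theta}{|Z|K\Psi(T)\,\kappa(r)}.$$
We must show that $X(R)\lesssim1$.

*Counting triples.* For $\theta,\theta'\in\Theta$, let $G(\theta,\theta')$ count the triples $(z,z_1,z_2)\in Z^3$ with
$$z^{-1}z_1\in U(1,S_{\theta,r}),\qquad z^{-1}z_2\in U(1,S_{\theta',r}).$$
Cauchy–Schwarz in $z$ gives
$$\Big(\int_\Theta c_Z(1,S_{\theta,r})\,d\theta\Big)^2\le|Z|\iint_{\Theta^2}G(\theta,\theta')\,d\theta\,d\theta'.\tag{A.1}$$

To estimate $G$, change the sign of $\theta'$ if needed so that $\theta\cdot\theta'\ge0$. Put $\lambda=r\theta$ and $\lambda'=r(\theta'-\theta)$. Choose a power of two $p\in[1,r]$ comparable to $1+|\lambda'|$.

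In each counted triple, $z_1^{-1}z_2$ lies in a constant dilate of $U(1,S_{\theta,r/p})$. By Lemma 1, there are $O(c_Z(1,S_{\theta,r/p}))$ choices of $(z_1,z_2)$. Given this pair, all admissible $z$ lie in one translate of a constant dilate of $U(1,S)$, where
$$S=(I+\lambda\lambda^T+\lambda'\lambda'^T)^{-1/2},\qquad\det S\asymp(rp)^{-1}.$$
By (4.3),
$$G(\theta,\theta')\lesssim c_Z(1,S_{\theta,r/p})\,K\Psi(TS).\tag{A.2}$$

*Estimating $\Psi(TS)$.* Let $r_l$ and $p_l$ be the number $s_lr/R$ truncated to $[1,r]$ and to $[1,p]$, respectively. Put $p_{k+1}=1$. Then $|\lambda_l|\lesssim r_l$ and $|\lambda_l'|\lesssim p_l$. The definition of $\kappa$ gives
$$\kappa(r)=r^{-1-q_1}\prod_{l\ge2}r_l^{q_l},\qquad\kappa(r/p)=\kappa(r)\,p^{1+q_1}\prod_{l\ge2}p_l^{-q_l}.\tag{A.3}$$

The sequences $r_l$, $p_l$ and $r_l/p_l$ are nonincreasing. In particular $|\lambda\wedge\lambda'|\lesssim r_1p_2$. Since $r+|\lambda\wedge\lambda'|\asymp rp$, it follows that $p_2\asymp p$.

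The matrix $(TS)^{-1}$ has the same singular values as the matrix obtained by stacking $T^{-1}$, $\lambda^TT^{-1}$ and $\lambda'^TT^{-1}$. In column $l$, its three kinds of entries are bounded by constant multiples of $1/s_l$, $r_l/s_l$ and $p_l/s_l$. These bounds are at most 1 and are nondecreasing in $l$. In particular $s_k(TS)\gtrsim1$.

Each term of a minor of order $k-j$ uses the last two rows at most once each. Its bound is largest when the columns are $j+1,\dots,k$. Hence
$$\prod_{l>j}s_l(TS)^{-1}\lesssim r_{j+1}\,p_{j+2}\prod_{l>j}s_l^{-1}\qquad(1\le j<k).$$

For any matrix $T'$ with $s_k(T')\gtrsim1$, the identity $q_1-(q_2+\dots+q_l)=q_l$ gives
$$\Psi(T')\asymp(\det T')^{1+q_1}\prod_{j=1}^{k-1}\Big(\prod_{l>j}s_l(T')^{-1}\Big)^{q_{j+1}}.$$
Applying this to $TS$ and to $T$, and then using (A.3), we obtain
$$\frac{\Psi(TS)}{\Psi(T)}\lesssim\kappa(r)\,p^{-1-q_1}\prod_{l\ge3}p_l^{2q_l}=\frac{\kappa(r)^2}{\kappa(r/p)}\,p_2^{-q_2}\prod_{l\ge3}p_l^{q_l}\lesssim\frac{\kappa(r)^2}{\kappa(r/p)}\,p^{-q}.\tag{A.4}$$

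*Closing the recursion.* For fixed $\theta$ and $p$, the relevant $\theta'$ have measure $O((p/r)^{k-1})$. Combining (A.1), (A.2) and (A.4) gives
$$X(r)^2\lesssim\sum_pp^{2(k-1)-q}X(r/p).$$
Since $q>2(k-1)$, the finite maximum $X^*=\max_rX(r)$ satisfies $(X^*)^2\lesssim X^*$. ∎

### A.3. Proof of Lemma 3

For $k=1$ this is (4.3). For $k\ge2$ we may take $S=\operatorname{diag}(v_1,\dots,v_k)$ with nonincreasing entries. Put
$$v=v_{k-1},\qquad S'=\operatorname{diag}(v_1,\dots,v_{k-1},v),\qquad R=v/v_k.$$

If $|\theta-\mathbf e_k|\le v/2$, then $vS'^{-1}\theta$ is within $v/2$ of $\mathbf e_k$. So there is a rotation $O_\theta$, with $\|O_\theta-I\|\lesssim v$, that takes $\mathbf e_k$ to the direction of $S'^{-1}\theta$. Every $y\in O_\theta SB$ satisfies
$$|S'^{-1}y|\lesssim1,\qquad|\theta\cdot S'^{-1}y|\le v_k/v=1/R.$$
Thus $O_\theta SB\subset CS'S_{\theta,R}B$. Lemma 1, invariance of Haar measure and averaging over this cap give
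$$\mathbb E_O\,c_Z(u,OS)\lesssim v^{1-k}\,\mathbb E_O\int_{\mathbb S^{k-1}}c_Z(u,OS'S_{\theta,R})\,d\theta.$$

After rescaling by $(u,OS')$, the set $Z$ is $uTOS'$-separated, and $s_k(uTOS')\ge R$. Rotate so that this matrix becomes diagonal, and apply Lemma 2 on the whole sphere. The inner integral is
$$\lesssim|Z|K\,\Psi(uTOS')\,R^{-k-q}.$$

The function $\prod_ls_l(\cdot)^{1+q_l}$ is a product of positive powers of operator norms of exterior powers, so it is submultiplicative. Therefore
$$\Psi(uTOS')\le\Psi(T)\,u^{k+\mu-q}\,v^{2+3q}\prod_{l\le k-2}v_l^{1+q_l}.$$
Altogether,
$$\mathbb E_O\,c_Z(u,OS)\lesssim|Z|K\Psi(T)\,u^{k+\mu-q}\,v_k^{k+q}\,v_{k-1}^{2q+3-2k}\prod_{l\le k-2}v_l^{1+q_l}.$$
Since $q\ge3k$, each $v_l$ with $l<k$ has exponent at least $k+q+2$. This is the required bound. ∎

### A.4. Proof of Lemma 4

Choose a smooth even bump $\phi$ on $\mathbb R^m$ whose Fourier transform $\hat\phi(x)=\int\phi(\xi)e^{-i\xi\cdot x}d\xi$ is at least $1/2$ for $|x|\le C$. Then
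$$e^{-i\lambda^TMx'}=\hat\phi(x')^{-1}\int\phi(\xi-M^T\lambda)\,e^{-i\xi\cdot x'}d\xi.$$
Define
$$W(\lambda,\xi;\lambda',\xi')=\int\hat\phi(x)^{-1}e^{i\lambda\cdot y-i\xi\cdot x-i\lambda'\cdot b}\,\phi(\xi'-M^T\lambda')\,d\pi(z).$$
By (4.1),
$$F(\lambda,\lambda')=\iint W(\lambda,\xi;\lambda',\xi')\,W(\lambda',\xi';\lambda,\xi)\,d\xi\,d\xi'.$$
Only $|\xi|\lesssim R$ and $|\xi'|\lesssim R'$ contribute. By Cauchy–Schwarz and symmetry, it suffices to show that the squared $L^2$ norm of the first factor over this region is $O(J)$.

Majorize the indicator of the $(\lambda,\xi)$ region by a nonnegative function whose Fourier transform is $O(R^m\prod_lr_l)$ and is supported in $\{|\Delta x|\le1/R,\ |\Delta y_l|\le1/r_l\}$. Expanding the square produces these factors of $J$. If $R'=1$, nothing more is needed.

If $R'\ge2$, write $\lambda'=r\theta$. Before expanding, also majorize the radial measure by $R'^{k-1}\chi(r/R')\,dr$, where $\chi\ge0$ is smooth and supported in $[1/4,2]$. The integrals in $\xi'$ and $r$ then give
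$$R'^{k-1}\int\chi(r/R')\,(\phi*\phi)(r\,\Delta M^T\theta)\,e^{-ir\theta\cdot\Delta b}\,dr.$$

This vanishes unless $|\theta^T\Delta M|\le C/R'$. In that case, two integrations by parts bound it by $CR'^k(1+R'|\theta\cdot\Delta b|)^{-2}$. Finally, (4.1) gives $|\theta\cdot t-\theta\cdot\Delta b|\lesssim1/R'$, so $\Delta b$ may be replaced by $t$. ∎

### A.5. Proof of Lemma 5

*Step 1: positivity.* First consider flags with $x\in\mathbb R^{m_0}$. Let $\pi$ be a finite measure with a smooth density supported in $2\Omega$, and define $\omega$ as before. Put
$$G(t)=\iint|x|^{-\sigma}|M|^{\sigma-km_0}\,\omega(x,t,M)\,dx\,dM.$$
This function is smooth and compactly supported. We claim that
$$G(0)\gtrsim|\pi|^2.\tag{A.5}$$

Fix $\lambda\ne0$. Let $f$ be the density of $\pi$ in the coordinates $(x,b,M)$. For $\Xi\in\mathbb R^{k\times m_0}$, put
$$f_\Xi(x)=\iint e^{i\lambda\cdot b+i\langle\Xi,M\rangle}f(x,b,M)\,db\,dM.$$
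The Fourier transform of $|M|^{\sigma-km_0}$ is a positive multiple of $|\Xi|^{-\sigma}$. Using $t=\Delta b+\Delta Mx'$, we get
$$\int e^{i\lambda\cdot t}G(t)\,dt=c\iiint\frac{\overline{f_\Xi(x)}\,f_\Xi(x')}{|x-x'|^\sigma\,|\Xi-\lambda x'^T|^\sigma}\,dx\,dx'\,d\Xi.$$
The integral converges absolutely, because $\sigma<m_0$ and $f_\Xi$ decays rapidly in $\Xi$.

Write $p=\Xi-\lambda x^T$ and $a=|p|^\sigma$, and define $p',a'$ from $x'$ in the same way. Then $|p-p'|=|\lambda||x-x'|$. Taking real parts replaces the kernel by
$$\frac{a^{-1}+a'^{-1}}{2|x-x'|^\sigma}=\frac{|\lambda|^\sigma}{2aa'}\cdot\frac1{1-\chi},\qquad\text{where }\chi=\frac{a+a'-|p-p'|^\sigma}{a+a'}.$$

Schoenberg's theorem [23] states that $|p|^\sigma+|p'|^\sigma-|p-p'|^\sigma$ is a positive semidefinite kernel for $0<\sigma\le2$. So is $1/(a+a')=\int_0^\infty e^{-sa}e^{-sa'}ds$. By the Schur product theorem, $\chi$ and its powers are positive semidefinite. Also $|\chi|\le1$, because $\chi=1$ on the diagonal.

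For $0<s<1$, the kernel $(1-s\chi)^{-1}=\sum_js^j\chi^j$ is therefore positive semidefinite. It is bounded by $2/(1-\chi)$. Dominated convergence as $s\to1$ gives $\operatorname{Re}\hat G(\lambda)\ge0$.

For $|\lambda|\le c$ we have $\operatorname{Re}\hat G(\lambda)\ge\frac12\int G\gtrsim|\pi|^2$. Fourier inversion now proves (A.5).

*Step 2: slicing.* Return to the probability measure of the lemma. Let $V\subset\mathbb R^m$ be a subspace of dimension $m_0$, with orthogonal projection $P_V$. For $x_0\in V^\perp$, restrict the density to $x\in x_0+V$ and integrate out $M|_{V^\perp}$. This does not change $t$ for pairs within a slice.

Apply (A.5) to each slice and integrate over $x_0$. The slice masses integrate to 1 over a bounded set, so Cauchy–Schwarz gives
$$\int_V\int|x|^{-\sigma}|MP_V|^{\sigma-km_0}\,\omega(x,0,M)\,dM\,dx\gtrsim1.$$
Averaging over a uniformly random $V$, in polar coordinates, yields
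$$\int|x|^{m_0-m-\sigma}\;\mathbb E\big[\,|MP_V|^{\sigma-km_0}\,\big|\,x\in V\big]\,d\nu\gtrsim1.\tag{A.6}$$
Here $V=\mathbb Rx\oplus V'$, where $V'$ is a uniform $(m_0-1)$-dimensional subspace of $x^\perp$.

*Step 3: the conditional expectation.* The event $|MP_V|\le\rho$ requires $|Mx|\le\rho|x|$. In that case $s_l(MP_{x^\perp})\ge s_l(M)-\rho$ for all $l$.

Realize $V'$ as the range of a standard Gaussian map $\Gamma:\mathbb R^{m_0-1}\to x^\perp$. Its range is independent of $\|\Gamma\|$, so
$$\mathbb P(|MP_{V'}|\le\rho)\;\mathbb P(\|\Gamma\|\le1)\le\mathbb P(|M\Gamma|\le\rho).$$
In singular vector coordinates, $M\Gamma$ has independent Gaussian entries. Those in row $l$ have standard deviation $s_l(MP_{x^\perp})$. Hence
$$\mathbb P\big(|MP_V|\le\rho\,\big|\,x\in V\big)\lesssim\mathbf 1\{|Mx|\le\rho|x|\}\prod_{l=1}^k\Big(\frac\rho{\max(\rho,s_l(M))}\Big)^{m_0-1}.$$

Decompose (A.6) dyadically in $|MP_V|$. Let $u$ and $v_l$ be the least powers of two that are at least $|x|$ and $\max(\rho,s_l(M))$, respectively. The power of $\rho$ that results is $\sigma-km_0+k(m_0-1)=\sigma-k$, which gives the stated sum. ∎
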